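\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Lop}{L^{op}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Lax semantics for logic programming modulo equations: how far the laxness reaches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Komendantskaya and Power model the coinductive trees of a logic program over a free Lawvere theory by a cofree comonad on a category of lax transformations. We extend their theorem to programs modulo equations and determine exactly how far it extends. Among theories with finitary matching, our comonad models the coinductive trees of all programs, up to mutual simulation, if and only if most general matchers stay most general under substitution. Otherwise, some program has no lax semantics of any kind that detects the success of its trees. The original functor covers strictly fewer theories: for left modules over a ring, it requires the ring to be right semihereditary, whereas ours requires right coherence. Over free theories, our semantics recovers the tree up to renaming, which the original does not. Finally, when unification is finitary, we give a finitely branching semantics that is strictly natural and is sound and complete for term-matching resolution.

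\keywords{Logic programming, coalgebra, coinductive tree, Lawvere theory, lax transformation, equational matching.}
\end{abstract}

\section{Introduction}

We begin with two programs whose terms are subject to equations.

\begin{example}\label{ex:double}
Read terms in the theory of abelian groups satisfying $4x=0$. Double is the program\\
$1.\ \mathtt{even}(2x)\gets\mathtt{elem}(x)$
\end{example}

\begin{example}\label{ex:mask}
Read $+$ as exclusive or, and let $g$ be a free unary symbol. Mask is the program\\
$1.\ \mathtt{q}(g(x)+g(y))\gets\mathtt{s}(x)$\\
$2.\ \mathtt{s}(g(x))\gets$
\end{example}

Neither program has an existential variable, i.e., one that occurs only in a body. Yet matching creates fresh variables in both. The general solution of $2x=0$ is $x=2z$, and that of $g(x)+g(y)=0$ is $x=y=z$. We shall see that Double has a lax semantics, although not one given by the existing functor, while Mask has none that can tell success from failure. This paper locates the boundary between the two cases.

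Komendantskaya, McCusker and Power~\cite{KMP} treated a variable-free program as a $P_fP_f$-coalgebra, where $P_f$ is the finite powerset functor, and obtained its and-or trees from the cofree comonad. With variables, the coalgebra ceases to be natural, since an instance of an atom may match more clauses than the atom does. Komendantskaya and Power~\cite{KoP} responded with lax transformations. Bonchi and Zanasi~\cite{BZ} responded with saturation, which restores naturality at the cost of infinite branching.

The closest work to ours is~\cite{KP16}. For the free Lawvere theory $\mathcal{L}_\Sigma$ on a signature, it defines an endofunctor $P_{ff}$ on a category $Lax_{Inj}(\mathcal{L}_\Sigma^{op},Poset)$, binding existential variables up to renaming. Its main theorem says that $P_{ff}$ has a cofree comonad, and that the coalgebra induced by a program sends each atom to its coinductive tree. The journal version~\cite{KP18} refines the treatment of variables and the link with saturation, again over $\mathcal{L}_\Sigma$. Logic programming with equations is classical~\cite{JLM}, and other categorical accounts allow general categories of terms~\cite{ALM}, but we know of no lax semantics of coinductive trees in that generality.

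Two obstacles arise. Modulo equations, most general matchers are not unique up to renaming, so renaming is the wrong way to bind their fresh variables. And even without equations, the order on $P_fP_f$ identifies trees that succeed with trees that fail (Example~\ref{ex:collapse}). We replace $P_{ff}$ by a functor $F$ that binds variables up to instantiation and records the matcher at each or-node. Call a Lawvere theory $L$ \emph{persistent} if matching in it is finitary and most general matchers remain most general under substitution. Our results are as follows.
\begin{enumerate}
\item For every $L$, both $F$ and $P_{ff}$ have cofree comonads, given explicitly by trees modulo mutual simulation (Theorem~\ref{thm:cofree}).
\item If matching in $L$ is finitary, the comonad for $F$ models the coinductive trees of all programs exactly when $L$ is persistent. No lax semantics that detects success covers any further such theory. This is our main result (Theorem~\ref{thm:main}). For $L=\mathcal{L}_\Sigma$, the tree is recovered up to renaming (Proposition~\ref{prop:free}).
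\item We characterise algebraically both the persistent theories and those whose programs can all be represented by $P_{ff}$ (Theorem~\ref{thm:criteria}). The second class is strictly smaller (Corollary~\ref{cor:modules}).
\item If unification in $L$ is finitary, as it is in $\mathcal{L}_\Sigma$, one can have strict naturality, finite branching and completeness together (Theorem~\ref{thm:strict}).
\end{enumerate}

\section{Background: theorem proving modulo equations}\label{sec:backr}

Fix a single-sorted Lawvere theory $L$. Write $T(X)$ for its free model on a set $X$, i.e., the set of terms over $X$ modulo the equations. A natural number $n$ also stands for a set of $n$ variables. A \emph{substitution} $f:n\to m$ is a function from $n$ to $T(m)$, equivalently an $n$-tuple of terms. Substitutions are the maps of $\Lop$, and we always write them in this direction.

An \emph{injection} is a substitution induced by an injective function, such as the inclusion $\iota:n\to n+k$. For $f:n\to m$, the substitution $f+k:n+k\to m+k$ fixes the last $k$ variables. For $t:k\to n+l$, we write
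\[ [t]:n+k\longrightarrow n+l \]
for the substitution that fixes the first $n$ variables and acts as $t$ on the others. If $T(n)$ is non-empty and $n\subseteq X$, some substitution retracts $T(X)$ onto $T(n)$, so we may regard $T(n)$ as a subset of $T(X)$.

Fix infinitely many predicate symbols of each arity. Put $Ter(n)=T(n)$, and let $At(n)$ consist of the atoms $\mathtt{q}(a)$ with $\mathtt{q}$ of some arity $r$ and $a\in T(n)^r$. Both are functors on $\Lop$, and we order their values discretely. A \emph{program} $P$ is a finite numbered list of clauses. Clause $c$ is written $H_c\gets B_c$, where the head $H_c$ is an atom and the body $B_c$ a list of atoms, all in $At(v_c)$.

\begin{definition}
A \emph{matcher} of $h\in T(v)^r$ against $a\in T(n)^r$ is a substitution $\mu:v\to n+k$, for some $k$, such that $\mu h=\iota a$. The last $k$ variables are its \emph{parameters}. A matcher $\nu:v\to n+l$ is an \emph{instance} of $\mu$, written $\mu\sqsubseteq\nu$, if $\nu=[t]\mu$ for some $t:k\to n+l$. Matchers are \emph{equivalent} if each is an instance of the other, and a matcher is \emph{most general} if it is minimal in the preorder $\sqsubseteq$.
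\end{definition}

These are the usual notions~\cite{BS}. A set of matchers is \emph{complete} if every matcher is an instance of a member. A \emph{basis} is a complete set of pairwise incomparable matchers. We say that $L$ has \emph{finitary matching} if a finite, possibly empty, complete set always exists. Bases then exist and are finite, and they are precisely the sets of representatives of the most general matchers. One matches atoms with the same predicate symbol by matching their arguments; atoms with different predicate symbols have no matchers.

If $\mu:v\to n+k$ matches $h$ against $a$ and $f:n\to m$, then $f\cdot\mu=(f+k)\mu$ matches $h$ against $fa$. This operation preserves $\sqsubseteq$.

\begin{lemma}\label{lem:weak}
If $M$ is a complete set of matchers of $h$ against $a$ and $i$ is an injection, then $i\cdot M$ is a complete set of matchers of $h$ against $ia$.
\end{lemma}

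\begin{proof}
After permuting variables, $i$ is $\iota:n\to n+j$. A matcher $\nu:v\to n+j+l$ against $\iota a$ is also a matcher against $a$, with $j+l$ parameters. So $\nu=[t]\mu$ for some $\mu\in M$, and the same $t$ exhibits $\nu$ as an instance of $\iota\cdot\mu$.\qed
\end{proof}

Provability by \emph{term-matching resolution} is defined inductively: $P\vdash A$ if some matcher $\mu$ of some $H_c$ against $A$ makes every atom of $\mu B_c$ provable. Coinductive trees record the search that uses most general matchers only.

\begin{definition}\label{def:tree}
Let $L$ have finitary matching. A \emph{coinductive tree} for $A\in At(n)$ is a possibly infinite tree of the following form. Its root is labelled $A$. For each clause $c$, a basis of matchers of $H_c$ against $A$ is chosen. The root has a list of or-nodes, one labelled $(k,c,\mu)$ for each $c$ and each $\mu:v_c\to n+k$ in the basis. The children of that or-node are coinductive trees for the atoms of $\mu B_c$, in order.
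\end{definition}

\emph{Success} is defined inductively: a tree succeeds if its root has an or-node all of whose children succeed. If a coinductive tree for $A$ succeeds, then $P\vdash A$.

Over $\mathcal{L}_\Sigma$, a solvable problem has a one-element basis. We call its member \emph{standard} if it sends the variables of the head to subterms of $A$ and the remaining variables bijectively to the parameters. A tree is \emph{standard} if it uses standard matchers and lists or-nodes in program order. It is unique up to renaming of parameters, and erasing its or-labels gives the coinductive tree of~\cite{KP16}. The labelling of or-nodes follows the rewriting trees of~\cite{JKK}.

\begin{definition}
$L$ is \emph{persistent} if it has finitary matching and, whenever $\mu$ is a most general matcher of $h$ against $a\in T(n)^r$ and $f:n\to m$, the matcher $f\cdot\mu$ of $h$ against $fa$ is most general.
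\end{definition}

Only problems with $r\geq1$ matter here. If $r=0$, the matcher that sends the variables bijectively to the parameters forms a basis, and every $f$ preserves it. If $r\geq1$, then $T(v)$, $T(n)$ and $T(m)$ are all non-empty.

\section{Constructing cofree comonads from trees}\label{sec:cofree}

In this section $L$ is arbitrary. Let $\K=Lax_{Inj}(\Lop,Poset)$ be defined as in~\cite{KP16}. Its objects are the functors $\Lop\to Poset$; we write $fy$ for the action of $f$ on $y$. A \emph{lax transformation} $\alpha:Y\to Y'$ is a family of monotone functions satisfying $f\alpha(y)\leq\alpha(fy)$. It is a map of $\K$ if equality holds whenever $f$ is an injection.

One implication captures all three conditions. A family of functions $\alpha$ is a map of $\K$ if and only if
\begin{equation}\label{eq:map}
fy\leq iy'\quad\Longrightarrow\quad f\alpha(y)\leq i\alpha(y')
\end{equation}
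for every substitution $f$ and injection $i$ with a common codomain. Indeed, a map satisfies $f\alpha(y)\leq\alpha(fy)\leq\alpha(iy')=i\alpha(y')$. Conversely, $f=i=id$ gives monotonicity, $i=id$ with $y'=fy$ gives laxness, and $f=id$ with $y=iy'$ gives the reverse inequality for injections.

We consider the \emph{shapes} generated by
\[ G\ ::=\ Id\ \mid\ X\ \mid\ G\times G\ \mid\ \textstyle\sum_{j\in J}G_j\ \mid\ P_fG\ \mid\ NG\ \mid\ \exists G, \]
where $X$ is an object of $\K$, used as a constant, and $J$ is a set. Each shape acts on objects $Y$ of $\K$. Products, sums and $P_f$ act pointwise. As in~\cite{KP16}, finite subsets are ordered by putting $U\leq U'$ if each member of $U$ lies below a member of $U'$, and one then takes the poset reflection. The two binders are as follows.
\begin{itemize}
\item $(NG)Y(n)$ is the colimit of the posets $GY(n+k)$ along the maps $n+j$, where $j:k\to k'$ is injective.
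\item $(\exists G)Y(n)$ is the poset reflection of the set of pairs $(k,b)$ with $b\in GY(n+k)$, where $(k,b)\leq(l,b')$ if $[t]b\leq b'$ for some $t:k\to n+l$.
\end{itemize}
Under either binder, $f$ acts as $f+k$. The binder $N$ is the one used in~\cite{KP16}, following the semantics of local state~\cite{PP}; thus $P_{ff}=NP_fP_fId$.

To calculate with these quotients, we use \emph{expressions} for their elements. For a family of sets $W=(W(n))_{n\in\mathbb N}$, define the family $G^\circ W$ by the same induction, ignoring orders, reading $P_f$ as finite lists, and putting
\[ (NG)^\circ W(n)=(\exists G)^\circ W(n)=\textstyle\sum_k G^\circ W(n+k). \]
Then $G^\circ$ is an endofunctor on families. It takes functors $\Lop\to Set$ to such functors and natural transformations to natural transformations.

A \emph{relation} $R$ on a functor $Y$ is a family of binary relations on the sets $Y(n)$. It is \emph{closed} if all substitutions preserve it. Lift it to a relation $R^G$ on $G^\circ Y$ as follows.
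\begin{itemize}
\item $R^{Id}=R$, and $R^X$ is the order of $X$. Products and sums are treated componentwise.
\item Two lists are related by $R^{P_fG}$ if every entry of the first is $R^G$-related to some entry of the second.
\item $(k,b)\,R^{NG}\,(l,b')$ if $(n+j)b\;R^G\,(n+j')b'$ for some injective $j:k\to k'$ and $j':l\to k'$.
\item $(k,b)\,R^{\exists G}\,(l,b')$ if $[t]b\;R^G\,b'$ for some $t:k\to n+l$.
\end{itemize}

\begin{lemma}\label{lem:lift}
Let $R,S$ be relations on $Y$, let $R'$ be a relation on $Y'$, and let $W$ be a family of sets.
\begin{enumerate}
\item[(i)] If $R\subseteq S$ then $R^G\subseteq S^G$. If $R$ is closed, so is $R^G$.
\item[(ii)] If $R$ and $S$ are closed, then $R^G;S^G\subseteq(R;S)^G$.
\item[(iii)] If $u,u':W\to Y$ satisfy $u(w)\,R\,u'(w)$ for all $w$, then $G^\circ u(b)\;R^G\;G^\circ u'(b)$ for all $b$.
\item[(iv)] Suppose that families of functions $\pi:W\to Y$ and $u:W\to Y'$ satisfy
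\[ f\pi(w)\;R\;i\pi(w')\quad\Longrightarrow\quad fu(w)\;R'\;iu(w') \]
for all $w,w'$, substitutions $f$ and injections $i$. Then the same holds of $G^\circ\pi$, $G^\circ u$, $R^G$ and $R'^G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $G$. Only the binders need attention.

(i) Monotonicity is clear. Closure under $f:n\to m$ follows from
\[ (f+k')(n+j)=(m+j)(f+k),\qquad (f+l)[t]=[(f+l)t](f+k). \]

(ii) For $\exists$, suppose $[t]b\;R^G\,b'$ and $[t']b'\;S^G\,b''$. By (i), $[t'][t]b\;R^G\,[t']b'$. Hence $[t'][t]b\;(R;S)^G\,b''$, and $[t'][t]$ has the form $[t'']$. For $N$, we are given two cospans of injective functions $k\to k_1\leftarrow l$ and $l\to k_2\leftarrow l'$. Form the pushout of $k_1\leftarrow l\to k_2$, whose maps are injective. By (i), both relationships may be transported to the pushout, where the induction hypothesis composes them.

(iii) Take $j$, $j'$ and $[t]$ to be identities.

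(iv) For $\exists$, the premise at $(k,b)$ and $(l,b')$ says that
\[ [t](f+k)\,G^\circ\pi(b)\;R^G\;(i+l)\,G^\circ\pi(b') \]
for some $t$. Apply the induction hypothesis to the substitution $[t](f+k)$ and the injection $i+l$. For $N$, apply it to $(m+j)(f+k)$ and the injection $(m+j')(i+l)$.\qed
\end{proof}

For $Y$ in $\K$, parts (i)--(iii) make $\leq^G$ a closed preorder on $G^\circ Y$. By induction, its poset reflection is $GY$. In the case of $N$, this is because $\leq^{NG}$ is the least preorder that contains $\leq^G$ on each summand and identifies $(k,b)$ with $(k',(n+j)b)$. By (iv) and~(\ref{eq:map}), if $\alpha$ is a map of $\K$, then $G^\circ\alpha$ descends to a map $G\alpha$ of $\K$. So every shape is an endofunctor on $\K$.

The functor $G^\circ$ is built from constants, products, sums and shifts of index, so it preserves limits of $\omega^{op}$-chains. Its terminal coalgebra on families is therefore the limit $Tr$ of
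\[ 1\longleftarrow G^\circ1\longleftarrow G^\circ G^\circ1\longleftarrow\cdots. \]
We call its elements \emph{trees of shape $G$}. The chain consists of functors and natural transformations. So $Tr$ is a functor, and the bijection $Tr\cong G^\circ Tr$ is natural; we treat it as an identity.

A \emph{simulation} is a relation $R$ on $Tr$ with $R\subseteq R^G$. By the Knaster--Tarski theorem there is a largest one, \emph{similarity}, written $\preceq$, and ${\preceq}={\preceq^G}$. The closure of a simulation under substitution is a simulation by (i), so $\preceq$ is closed. Equality is a simulation by (iii), and ${\preceq};{\preceq}$ is one by (ii). Thus $\preceq$ is a closed preorder. We write $\approx$ for the associated equivalence, \emph{mutual simulation}.

Given $\gamma:Y\to GY$, an \emph{unfolding} of $y$ is a tree of shape $Y\times G$ built as follows: label the root by $y$, choose an expression for $\gamma(y)$, and unfold in turn the elements of $Y$ at its $Id$-positions. The choices may vary from node to node.

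\begin{theorem}\label{thm:cofree}
For every Lawvere theory $L$, every shape $G$ has a cofree comonad $C(G)$ on $\K$. The object $C(G)X$ is the poset reflection of the trees of shape $X\times G$ under similarity. For a map $\gamma:Y\to GY$ of $\K$, the corresponding coalgebra $\overline\gamma:Y\to C(G)Y$ sends $y$ to the class of any unfolding of $y$.
\end{theorem}

\begin{proof}
We first construct a terminal $G$-coalgebra in $\K$. Let $\kappa:Tr\to Z$ be the poset reflection of $\preceq$. It is natural and surjective. Applying Lemma~\ref{lem:lift}(iv) to the pairs $(id,\kappa)$ and $(\kappa,id)$ shows that $b\preceq^Gb'$ if and only if $G^\circ\kappa(b)\leq^GG^\circ\kappa(b')$. As $G^\circ\kappa$ is surjective, the identity $Tr=G^\circ Tr$ induces a natural order isomorphism $\zeta:Z\to GZ$.

\emph{Existence.} Let $\gamma:Y\to GY$ be a map of $\K$. A \emph{presentation} of $\gamma$ consists of a family $W$ and families of functions $d:W\to G^\circ W$ and $\pi:W\to Y$ such that $G^\circ\pi(dw)$ is an expression for $\gamma\pi(w)$. It induces $u:W\to Tr$ with $u(w)=G^\circ u(dw)$. Put
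\[ R=\{(fu(w),\,iu(w'))\mid f\pi(w)\leq i\pi(w'),\ i\text{ an injection}\}. \]
If $f\pi(w)\leq i\pi(w')$, then $f\,G^\circ\pi(dw)\leq^Gi\,G^\circ\pi(dw')$ by~(\ref{eq:map}) for $\gamma$. By (iv), $fu(w)\;R^G\;iu(w')$. So $R$ is a simulation, and
\begin{equation}\label{eq:unfold}
f\pi(w)\leq i\pi(w')\quad\Longrightarrow\quad f\kappa u(w)\leq i\kappa u(w').
\end{equation}
Take $W=Y$ and $\pi=id$, with $d$ any choice of expressions. By~(\ref{eq:unfold}), $e=\kappa u$ is a map of $\K$. It is a coalgebra map, since $G^\circ e(dy)$ is an expression for both $\zeta e(y)$ and $Ge(\gamma y)$. Applying~(\ref{eq:unfold}) to the disjoint union of this presentation with any other shows that $\kappa u=e\pi$ for every presentation.

\emph{Uniqueness.} Let $e,e':Y\to Z$ be coalgebra maps in $\K$. Choose families $u,u':Y\to Tr$ with $\kappa u=e$ and $\kappa u'=e'$. With $d$ as above, the coalgebra equations give $u(y)\approx G^\circ u(dy)$ and $u'(y)\approx G^\circ u'(dy)$. Let $D$ be the least closed relation containing all pairs $(u(y),u'(y))$, and put $S={\preceq};D;{\preceq}$.

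By (iii), (ii) and ${\preceq}={\preceq^G}$, we have $u(y)\,S^G\,u'(y)$. Since $S^G$ is closed, $D\subseteq S^G$. Hence
\[ S\ \subseteq\ {\preceq^G};S^G;{\preceq^G}\ \subseteq\ ({\preceq};S;{\preceq})^G\ =\ S^G. \]
Thus $D\subseteq S\subseteq{\preceq}$, so $e\leq e'$. By symmetry, $e=e'$.

\emph{Cofreeness.} Products in $\K$ are pointwise, and $X\times G$ is again a shape. Its terminal coalgebra is the cofree $G$-coalgebra on $X$. So the forgetful functor from $G$-coalgebras has a right adjoint, which induces $C(G)$. The map $\overline\gamma$ is the coalgebra map from $\langle id,\gamma\rangle:Y\to Y\times GY$ to the terminal one. The unfoldings form a presentation of $\langle id,\gamma\rangle$, with $\pi$ taking roots and $u$ the inclusion. This gives the last assertion.\qed
\end{proof}

Relation liftings and similarity quotients are established tools in coalgebra~\cite{HJ,Levy}. What adapts them to binders and lax maps is~(\ref{eq:map}) together with part (iv) of the lemma. The case $L=\mathcal{L}_\Sigma$, $G=P_{ff}$ is the main theorem of~\cite{KP16}, with trees read modulo $\approx$. The construction given there takes the limit of an $\omega^{op}$-chain of finite powersets. Such a limit need not carry a terminal coalgebra~\cite{W}, which is why we take the limit for lists and form the quotient afterwards.

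\section{Modelling coinductive trees modulo equations}\label{sec:main}

Two examples explain our choice of shape.

\begin{example}\label{ex:collapse}
Compare the program $\mathtt{a}\gets\mathtt{b}$ with its extension by the fact $\mathtt{a}\gets$. Their $P_{ff}$-coalgebras send $\mathtt a$ to $\{\{\mathtt b\}\}$ and $\{\{\mathtt b\},\emptyset\}$ respectively. As $\emptyset\leq\{\mathtt b\}$, these are the same element of the poset $P_fP_fAt(n)$. The two programs therefore have the same semantics, although the tree for $\mathtt a$ succeeds only in the second. So the quotient in the definition of $P_f$, which~\cite{KP16} mentions and sets aside, does matter.
\end{example}

\begin{example}
In Double, $x\mapsto u+2z$ is a most general matcher against $\mathtt{even}(2u)$. Substituting $2w$ for $u$ gives the matcher $x\mapsto2w+2z$ against $\mathtt{even}(0)$. Naturality for injections requires the value at $\mathtt{even}(0)$ to be independent of $w$. No renaming of $z$ removes $w$ from $2w+2z$, but $2w+2z$ and $2z$ are instances of one another.
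\end{example}

We accordingly label or-nodes and bind their parameters with $\exists$. Write $G^*=\sum_sG^s$ for lists, and put
\[ O=\mathbb{N}\times Ter^*\times Id^*,\qquad F=P_f\,\exists\,O. \]
An expression in $F^\circ Y(n)$ is a list of or-nodes $(k,c,\mu,\vec y)$, where $c$ is a number, $\mu$ is a tuple in $T(n+k)$, and $\vec y$ is a list in $Y(n+k)$. Coinductive trees are thus trees of shape $At\times F$.

For trees of this shape, $\tau\preceq\tau'$ means that the roots agree and that, for every or-node $(k,c,\mu,\vec\tau)$ at the root of $\tau$, there are an or-node $(l,c,\mu',\vec\tau')$ at the root of $\tau'$, with equally many children, and a substitution $t:k\to n+l$ such that
\begin{equation}\label{eq:sim}
[t]\mu=\mu'\qquad\text{and}\qquad[t]\tau_j\preceq\tau'_j\ \text{ for all }j.
\end{equation}
The definition of success applies to all such trees.

\begin{lemma}\label{lem:success}
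If $\tau$ succeeds and $f\tau\preceq\tau'$, then $\tau'$ succeeds.
\end{lemma}

\begin{proof}
Use induction on the derivation that $\tau$ succeeds, for all $f$ and $\tau'$ at once. Take an or-node of $\tau$ whose children $\tau_j$ succeed. By~(\ref{eq:sim}), some or-node of $\tau'$ has children with $[t](f+k)\tau_j\preceq\tau'_j$. These succeed by the induction hypothesis.\qed
\end{proof}

So success depends only on the class of a tree, and the successful classes form an upward closed subfunctor $Suc$ of $C(F)At$. We abstract this into a requirement that mentions neither a particular functor nor naturality for injections.

\begin{definition}\label{def:detect}
A \emph{lax semantics of $P$ that detects success} consists of a functor $Z:\Lop\to Poset$, an upward closed subfunctor $U\subseteq Z$, and a lax transformation $d:At\to Z$, such that $d(A)\in U$ if all coinductive trees for $A$ succeed, and $d(A)\notin U$ if none does.
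\end{definition}

When $L$ has finitary matching, a program $P$ gives functions $p_n:At(n)\to FAt(n)$. Let $p_n(A)$ be the class of the list of all $(k,c,\mu,\mu B_c)$, where $c$ ranges over the clauses and $\mu:v_c\to n+k$ over a basis for $H_c$ against $A$. Equivalent matchers give the same element of $(\exists O)At(n)$, so the choice of bases is immaterial.

\begin{theorem}\label{thm:main}
For a Lawvere theory $L$ with finitary matching, the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is persistent.
\item[(b)] For every program, $p:At\to FAt$ is a map of $\K$, and $\overline p:At\to C(F)At$ sends each atom to the class of any of its coinductive trees.
\item[(c)] Every program has a lax semantics that detects success.
\end{enumerate}
When they hold, a coinductive tree for $A$ succeeds if and only if $\overline p(A)\in Suc$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). A substitution $f$ takes the or-node for $\mu$ in $p(A)$ to the or-node for $f\cdot\mu$. By persistence, $f\cdot\mu$ is equivalent to a member of the basis used in $p(fA)$. So $fp(A)\leq p(fA)$. If $f$ is an injection, Lemma~\ref{lem:weak} shows that every member of that basis is an instance of some $f\cdot\mu$, hence equivalent to it. So equality holds. Monotonicity is trivial as $At$ is discrete. Every coinductive tree for $A$ is an unfolding of $A$, so Theorem~\ref{thm:cofree} gives the rest.

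(b)$\Rightarrow$(c). By Lemma~\ref{lem:success}, we may take $d=\overline p$ and $U=Suc$. This also proves the final assertion.

(c)$\Rightarrow$(a). Let $\mu:v\to n+k$ be a most general matcher of $h$ against $a\in T(n)^r$, with $r\geq1$, and let $f:n\to m$. Let $x$ list the variables of $v$, and $y$ those of $n$. Consider the program
\[ 1.\ \ \mathtt{q}(h,y)\gets\mathtt{s}(x,y)\qquad\qquad 2.\ \ \mathtt{s}(\mu,y)\gets \]
whose clauses have variables $v+n$ and $n+k$ respectively. Put $A=\mathtt{q}(a,y)\in At(n)$.

For any $g:n\to n'$, a matcher of the first head against $gA$ must act as $g$ on $y$. These matchers therefore correspond, with the same preorder, to the matchers $\nu$ of $h$ against $ga$. The body for $\nu$ is $\mathtt{s}(\nu,gy)$.

Take $g=id$. Every basis contains some $\nu$ equivalent to $\mu$, and then $\mathtt{s}(\nu,y)$ is an instance of the second head. So every coinductive tree for $A$ succeeds. With $d$ and $U$ as in Definition~\ref{def:detect}, we have $d(A)\in U$, hence $fd(A)\in U$, hence $d(fA)\in U$ by laxness. So some coinductive tree for $fA$ succeeds.

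There is thus a most general matcher $\nu:v\to m+l$ of $h$ against $fa$ such that the second head has a matcher against $\mathtt{s}(\nu,fy)$. As $T(m)$ is non-empty, we may substitute away the parameters of this last matcher. We obtain $\rho:n+k\to m+l$ that acts as $f$ on $y$ and satisfies $\rho\mu=\nu$. Then $\rho=[t](f+k)$, where $t$ is the restriction of $\rho$ to $k$. So $f\cdot\mu\sqsubseteq\nu$. Since $\nu$ is most general, so is $f\cdot\mu$.\qed
\end{proof}

\begin{example}\label{ex:mask2}
In the theory of Mask, every term is uniquely a sum of distinct summands, each a variable or of the form $g(t)$, and $g$ is injective. Unification modulo exclusive or with free function symbols is finitary~\cite{Tu}. So is matching, as one sees by treating the variables of the target as free constants.

Every tree for $\mathtt{q}(g(g(u))+g(w))$ succeeds, through the child $\mathtt{s}(g(u))$. Substituting $g(u)$ for $w$ gives $\mathtt{q}(0)$. Its most general matchers are those equivalent to $x,y\mapsto z$, and none of them sends $x$ to a term $g(t)$. So no tree for $\mathtt{q}(0)$ succeeds, and no lax semantics of Mask detects success.
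\end{example}

Free theories are persistent, since substitution preserves standard matchers. For them, the loss of information in Example~\ref{ex:collapse} disappears entirely.

\begin{proposition}\label{prop:free}
Let $P$ and $P'$ be programs over $\mathcal{L}_\Sigma$. Then $\overline p(A)=\overline{p'}(A)$ if and only if their standard trees for $A$ agree up to renaming of parameters.
\end{proposition}

\begin{proof}
Renaming the parameters of a coinductive tree gives another coinductive tree for the same program and atom. So one direction follows from Theorem~\ref{thm:main}.

Conversely, let $\tau\approx\tau'$ be standard trees. A clause number occurs at most once at each root, so the same numbers occur at both. For corresponding or-nodes, (\ref{eq:sim}) gives $t$ and $t'$ with
\[ [t]\mu=\mu',\quad[t']\mu'=\mu,\quad[t]\tau_j\preceq\tau'_j,\quad[t']\tau'_j\preceq\tau_j. \]
Every parameter of a standard matcher is one of its entries, so $[t]$ and $[t']$ are mutually inverse. In a free theory, this forces $t$ to be a bijection of parameters. Moreover $\tau'_j=[t][t']\tau'_j\preceq[t]\tau_j$. Thus $[t]\tau_j$ and $\tau'_j$ are again mutually similar standard trees. Repeating the argument level by level gives the required renaming at every or-node.\qed
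\end{proof}

\section{Recognising the persistent theories}\label{sec:criteria}

We now turn persistence into a condition on terms, and do the same for the applicability of $P_{ff}$. For the latter, we allow any choice of matchers.

\begin{definition}
A map $p:At\to P_{ff}At$ of $\K$ \emph{represents} $P$ if, for every atom $A$, there are finite complete sets $M_c$ of matchers of the heads $H_c$ against $A$ such that $p(A)$ is the class of the set of all bodies $\mu B_c$ with $\mu\in M_c$. Here each body is read as a set, and the parameters of each $\mu$ are renamed injectively into one common list.
\end{definition}

Let $V$ be a countably infinite set of variables. We write substitution into tuples as function application. A \emph{parametrisation} of $h\in T(v)^r$ is a tuple $\sigma(x,z)\in T(v+k)^v$ such that
\[ h(\sigma(x,z))=h(x)\qquad\text{and}\qquad\sigma(x,t(x))=x\ \text{ for some }t\in T(v)^k. \]
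In other words, it is a matcher of $h$ against itself that has the identity as an instance. For $a\in T(V)^r$, put
\[ \sigma\langle a\rangle=\{\sigma(\theta,z)\mid\theta\in T(V)^v,\ h(\theta)=a\}\ \subseteq\ T(V+k)^v. \]
As for matchers, two members are equivalent if each arises from the other by substituting for $z$.

\begin{theorem}\label{thm:criteria}
Let $L$ be any Lawvere theory.
\begin{enumerate}
\item $L$ is persistent if and only if every non-empty tuple $h$ has a parametrisation $\sigma$ for which every $\sigma\langle a\rangle$ is finite up to equivalence.
\item Every program is represented by a map $At\to P_{ff}At$ of $\K$ if and only if every non-empty tuple $h$ has a parametrisation $\sigma$ for which every $\sigma\langle a\rangle$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\equiv$ mean equivalence in case 1 and equality in case 2. Both are preserved by substitution for variables of $V$. Fix $h$, its parametrisation $\sigma$, and $a\in T(n)^r$, with $n\subseteq V$. Since $T(n)$ is non-empty, equations and instantiations established over $V$ can be retracted to any context containing $n$.

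Let $\nu(w)$ be a matcher of $h$ against $a$, whose $l$ parameters $w$ we place in $V\setminus n$. We claim that
\begin{equation}\label{eq:rigid}
\sigma(\nu(s),z)\equiv\sigma(\nu(s'),z)\qquad\text{for all }s,s'\in T(V)^l.
\end{equation}
Choose pairwise disjoint copies $w_0,w_1,\ldots$ of $w$ in $V\setminus n$. All the tuples $\sigma(\nu(w_j),z)$ lie in $\sigma\langle a\rangle$, so two with distinct indices are related by $\equiv$. Substituting $s$ for one copy and $s'$ for the other proves the claim.

The set
\[ M(a)=\{\sigma(\theta,z)\mid\theta\in T(n)^v,\ h(\theta)=a\} \]
consists of matchers and is finite up to $\equiv$. Now $\nu(w)=\sigma(\nu(w),t(\nu(w)))$ arises from $\sigma(\nu(w),z)$ by substituting for $z$. So~(\ref{eq:rigid}) gives
\begin{equation}\label{eq:below}
\sigma(\nu(s),z)\sqsubseteq\nu(w)\qquad\text{for all }s\in T(n)^l.
\end{equation}
The left-hand side lies in $M(a)$, so $M(a)$ is complete.

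Every member of $M(a)$ is most general. Indeed, suppose $\nu(w)\sqsubseteq\sigma(\theta,z)\in M(a)$. Then $\theta=\sigma(\theta,t(\theta))$ equals $\nu(s)$ for some $s\in T(n)^l$, so $\sigma(\theta,z)\sqsubseteq\nu(w)$ by~(\ref{eq:below}). Finally, $f\cdot M(a)\subseteq M(fa)$ for every $f$. Each most general matcher is equivalent to a member of $M(a)$, so $L$ is persistent.

In case 2, we also have $M(ia)=i\cdot M(a)$ for injections $i$. This is clear for permutations. For $\iota:n\to n+l$, a member of $M(\iota a)$ has the form $\sigma(\nu(w),z)$, and by~(\ref{eq:rigid}) it equals $\sigma(\nu(s),z)$ for any $s\in T(n)^l$. Given a program, choose $\sigma$ for each head and give each clause its own block of parameters in a common list. Define $p(A)$ using the sets $M(a)$; for a head without arguments, use the matcher that sends the variables bijectively to parameters. The inclusion and equality just proved make $p$ a map of $\K$.

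\emph{Necessity in case 1.} Let $\sigma$ be a most general matcher of $h$ against itself that has the identity as an instance. Given $a\in T(V)^r$, choose a finite $n\subseteq V$ with $a\in T(n)^r$, and a basis $M$ for $h$ against $a$. Any $\theta$ with $h(\theta)=a$ lies in $T(m)^v$ for some finite $m\supseteq n$. By persistence, $\sigma(\theta,z)=\theta\cdot\sigma$ is a most general matcher against $\iota a\in T(m)^r$. By Lemma~\ref{lem:weak}, it is equivalent to a member of $\iota\cdot M$. So $\sigma\langle a\rangle$ has at most $|M|$ equivalence classes.

\emph{Necessity in case 2.} Let $p$ represent the program $\mathtt{q}(h)\gets\mathtt{s}(x)$, where $x$ lists the variables of $v$. For $a\in T(n)^r$, the element $p(\mathtt{q}(a))$ is the class of $\{\{\mathtt{s}(\mu)\}\mid\mu\in M_a\}$, where $M_a$ is a finite complete set of matchers with a common list $k_a$ of parameters. Here we use that adding unused parameters gives an equivalent matcher, as $T(n)$ is non-empty. By completeness, some $\sigma\in M_h$ is a parametrisation.

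With $a$, $n$, $\theta$ and $m$ as before, (\ref{eq:map}) gives $\theta p(\mathtt{q}(h))\leq\iota p(\mathtt{q}(a))$. By the description of the order under $N$, there are injective functions $j:k_h\to k'$ and $j':k_a\to k'$, and some $\mu\in M_a$, with
\[ (m+j)\,\sigma(\theta,z)=(m+j')(\iota\cdot\mu). \]
Fix $a_0\in T(n)$. Apply the substitution that fixes $m$, undoes $j$, and sends the other variables of $k'$ to $a_0$. It shows that $\sigma(\theta,z)$ arises from a member of $M_a$ by replacing each parameter by $a_0$ or by a variable of $z$. There are only finitely many such tuples.\qed
\end{proof}

In particular, $F$ applies to every theory to which $P_{ff}$ applies.

\begin{example}\label{ex:regular}
Suppose that $L$ has finitary matching and is \emph{regular}, i.e., presented by equations whose two sides contain the same variables. Let $\sigma$ keep the variables that occur in $h$ and replace the others by distinct parameters. A matcher sends the variables of $h$ to terms that contain only variables of $a$, so instantiation does not alter those entries. They therefore take finitely many values, and both criteria hold.

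This covers every signature in which some binary symbols are declared associative, commutative, or both. There each term is equal to only finitely many others, so matching is finitary.
\end{example}

\begin{example}
Every discriminator variety, such as that of Boolean algebras, has a persistent theory. Such a variety is generated by algebras on which some term $sw(a,b,c,d)$ evaluates to $c$ if $a=b$ and to $d$ otherwise. Following L\"owenheim's formula, as used by Burris~\cite{Bu}, nest $sw$ to obtain $\sigma(x,z)$ evaluating to $z$ if $h(z)=h(x)$ and to $x$ otherwise. This is a parametrisation. If $h(\theta)=h(\theta')$, the identity $sw(a,a,c,d)=c$ gives $\sigma(\theta,z)=\sigma(\theta',\sigma(\theta,z))$. So all members of $\sigma\langle a\rangle$ are equivalent.
\end{example}

For modules, matching is linear algebra, cf.~\cite{Nutt}, and the two criteria become familiar properties of rings. We use the following standard characterisations~\cite{Lam}. A ring $R$ is \emph{right coherent} if and only if the kernel of every homomorphism $R^v\to R^r$ of right modules is finitely generated. It is \emph{right semihereditary} if and only if every such kernel is a direct summand.

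\begin{corollary}\label{cor:modules}
Let $L$ be the theory of left $R$-modules. Then $L$ is persistent if and only if $R$ is right coherent. Every program is represented by a map $At\to P_{ff}At$ of $\K$ if and only if $R$ is right semihereditary.
\end{corollary}

\begin{proof}
Write $h(x)=\mathsf Hx$ for an $r\times v$ matrix $\mathsf H$, whose kernel is a right submodule of $R^v$.

If the columns of a matrix $\mathsf K$ generate the kernel, take $\sigma=x+\mathsf Kz$. Solutions of $h(\theta)=a$ differ by tuples $\mathsf Ks$, so all members of $\sigma\langle a\rangle$ are equivalent. Conversely, take a finite complete set of matchers $\mathsf K_jz$ against $0\in T(0)^r$. For $u$ in the kernel and a variable $w$, the matcher $uw$ is an instance of one of them. So the columns of the $\mathsf K_j$ generate the kernel.

If $\Pi$ is a projection onto the kernel, take $\sigma=(1-\Pi)x+\Pi z$. Each $\sigma\langle a\rangle$ then has at most one element. Conversely, let $\sigma=\mathsf Dx+\mathsf Kz$ be a parametrisation with $\sigma\langle0\rangle$ finite. Then $\mathsf{HK}=0$ and $\mathsf D+\mathsf{KS}=1$ for some $\mathsf S$. For $u$ in the kernel, $\sigma\langle0\rangle$ contains $\mathsf Duw+\mathsf Kz$ for every $w\in V$, which forces $\mathsf Du=0$. So $\mathsf{KS}$ is a projection onto the kernel.\qed
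\end{proof}

The rings $\mathbb Z/4$ and $\mathbb Z[X]$ are coherent but not semihereditary. So $F$ models all programs over abelian groups of exponent $4$, and all programs over abelian groups with an endomorphism, whereas $P_{ff}$ does not. The proofs show that Double itself has no representation by $P_{ff}$, since the kernel of multiplication by $2$ is not a summand of $\mathbb Z/4$.

\section{Making saturated semantics finitely branching}\label{sec:strict}

Coinductive trees do not capture all proofs. Over a free theory, the clauses $\mathtt{a}\gets\mathtt{s}(z)$ and $\mathtt{s}(0)\gets$ prove $\mathtt a$, although the tree for $\mathtt a$ does not succeed. Saturation records all substitutions and so sees such proofs, but it branches infinitely. Bonchi and Zanasi~\cite{BZ} mention power objects as a possible third approach. We use a finitely generated power object. The idea of keeping generators for saturated transitions comes from the symbolic semantics of Bonchi and Montanari~\cite{BM}.

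Recall that $L$ has \emph{finitary unification} if, for all $a,a'\in T(n)^r$, the substitutions $\theta$ with $\theta a=\theta a'$ form a finitely generated subfunctor of $\Lop(n,-)$. For $Y:\Lop\to Set$, let $F^\sharp Y(n)$ be the set of finitely generated subfunctors of $\Lop(n,-)\times OY$. This is finite branching in the sense that finitely many or-nodes generate all others by substitution. For $f:n\to m$, put
\[ fU=\{(g,b)\mid(gf,b)\in U\}, \]
and let natural transformations act by direct image. For a program $P$ and $A\in At(n)$, define the subfunctor
\[ p^\sharp(A)=\{(\theta,(c,\mu,\mu B_c))\mid\theta:n\to l,\ \mu:v_c\to l,\ \theta A=\mu H_c\}. \]

\begin{theorem}\label{thm:strict}
The subfunctors $p^\sharp(A)$ are finitely generated for all programs and atoms if and only if $L$ has finitary unification. In that case:
\begin{enumerate}
\item $F^\sharp$ has a cofree comonad on $[\Lop,Set]$, and each program gives a natural transformation $p^\sharp:At\to F^\sharp At$, hence a natural transformation $\sem{-}:At\to C(F^\sharp)At$;
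\item there is a family of subsets $Prov\subseteq C(F^\sharp)At$, independent of $P$, such that $P\vdash A$ if and only if $\sem A\in Prov$;
\item if matching is also finitary, $\sem A$ determines the coinductive trees for $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functor $p^\sharp(A)$ is isomorphic to a finite sum of functors of unifiers. Conversely, for the program $\mathtt q(x,x)\gets$, with $x$ a tuple of distinct variables, $p^\sharp(\mathtt q(a,a'))$ is isomorphic to the functor of unifiers of $a$ and $a'$. This proves the first assertion.

1. Let $U$ have finitely many generators $(\theta_j,b_j)$. Then $fU$ consists of the pairs $(g,\rho b_j)$ with $gf=\rho\theta_j$. For each $j$, the pairs $(g,\rho)$ are the solutions of a unification problem, so $fU$ is finitely generated. Direct images commute with $U\mapsto fU$, so $F^\sharp$ is an endofunctor. The equation $p^\sharp(fA)=fp^\sharp(A)$ is immediate.

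The functor $F^\sharp$ preserves filtered colimits. Indeed, finitely many generators come from a single stage. Two finite sets generate the same subfunctor exactly when each member of either is an instance of a member of the other, and these finitely many equations hold at some stage. Every finitary endofunctor on a locally finitely presentable category has cofree coalgebras~\cite{AP}, so $C(F^\sharp)$ exists.

2. Write $Z=C(F^\sharp)At$, with structure map $\xi:Z\to F^\sharp Z$. Call $(k,c,\mu,\vec z)$ a \emph{step} of $z\in Z(n)$ if $(\iota,(c,\mu,\vec z))\in\xi(z)$, where $\iota:n\to n+k$. Since $\sem-$ is a coalgebra map, the steps of $\sem A$ are exactly the tuples $(k,c,\mu,\sem{\mu B_c})$ with $\mu$ a matcher of $H_c$ against $A$.

Let $Prov$ be the least family that contains $z$ whenever it contains all of $\vec z$ for some step of $z$. Induction on derivations shows that $P\vdash A$ implies $\sem A\in Prov$. Induction on $Prov$ shows that, for $z\in Prov$, every $A$ with $\sem A=z$ is provable.

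3. The counit recovers $A$ from $\sem A$. For each $c$, select steps whose matchers form a basis, and repeat at their children. This produces exactly the trees of Definition~\ref{def:tree}.\qed
\end{proof}

Neither persistence nor finitary unification implies the other. The theory of Mask has finitary unification and is not persistent, by Example~\ref{ex:mask2}. The theory of semigroups is persistent by Example~\ref{ex:regular}, and its unification is not finitary~\cite{BS}. So the view of~\cite{KP16,KP18}, that laxness and saturation complement each other, takes a precise form modulo equations: each of the two finitely branching semantics covers theories that the other does not.

\section{Conclusions}

We have extended the lax semantics of coinductive trees from free Lawvere theories to all persistent ones. Among theories with finitary matching, no lax semantics that detects success goes further. The extension requires binding by instantiation, since $P_{ff}$ reaches only the smaller class described in Theorem~\ref{thm:criteria}.

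With equations, a coinductive tree depends on a choice of bases, and our semantics identifies it up to mutual simulation. Without equations, it identifies the standard tree up to renaming, and Theorem~\ref{thm:strict} supplies a strictly natural, finitely branching semantics that also captures provability.

Persistence need not survive the addition of free function symbols. Exclusive or alone is persistent by Corollary~\ref{cor:modules}, while the theory of Mask is not. We leave open a description of the theories that remain persistent under all such additions.

\end{document}
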